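\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mW}{\bm W}
\newcommand{\mX}{\bm X}
\newcommand{\mU}{\bm U}
\newcommand{\mV}{\bm V}
\newcommand{\mM}{\bm M}
\newcommand{\mI}{\bm I}
\newcommand{\mPhi}{\bm \Phi}
\newcommand{\mPsi}{\bm \Psi}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Compressible Dynamics\\ in Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a deep factorization is fitted to a rank-$r$ matrix by gradient descent from scaled orthogonal initialization, each weight splits, in fixed bases, into a $2r\times 2r$ block and a multiple of the identity. This theorem of Yaras, Wang, Balzano, and Qu underlies their method for compressing overparameterized models. Its original proof carries four families of vector identities through an induction over layers and another over iterations. In this work, we prove the full theorem in a few lines by changing basis before analyzing the dynamics. In the new bases, the target and the initial weights already have the claimed block form, and a gradient step preserves it because it uses only linear combinations, products, and transposes. The same argument gives the exact compression error, and extends to narrow output layers, momentum, and orthogonalized updates.
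\end{abstract}

\section{Introduction}\label{sec:intro}

Overparameterized models are costly to train, yet their weights often move in only a few directions. Deep matrix factorization is a setting where this can be made exact. \citet[Theorem~2.1]{yaras2024} showed that, for a target of rank at most $r$ and scaled orthogonal initialization, gradient descent (GD) merely rescales each weight outside a fixed subspace of dimension $2r$. They used this to design compressed methods for matrix completion and for fine-tuning language models.

The theorem holds for every depth, learning rate, and initialization scale, even when GD diverges. Such generality suggests a question: can the block structure be read directly from the form of the update?

In this work, we show that it can. Once each layer is given the basis carried to it by the initial weights, \emph{every weight starts as a multiple of the identity, and the target occupies a single $2r\times2r$ block}. The theorem then follows from the rule for multiplying block diagonal matrices.

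\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A simpler proof.} We prove the theorem with its original hypotheses and conclusions (Section~\ref{subsec:main}). The proof needs no auxiliary lemma and cites no earlier result.
\item \textbf{Consequences of the proof.} The equation that proves the theorem also identifies the compressed dynamics (Section~\ref{subsec:compression}). Small changes handle a narrow output layer (Section~\ref{sec:narrow}) and other optimizers (Section~\ref{sec:momentum}). The main proof uses none of these results.
\end{itemize}

\paragraph{Related Works}
The closest work is \citet{yaras2024}, together with the earlier version of the theorem for equal initialization scales in \citet{yaras2023}. The survey of \citet{balzano2025} presents the argument for two layers, again by following pairs of singular vectors, and \citet{xu2026} use an analogous subspace to obtain an approximate result for nonlinear networks.

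Our ingredients have precedents. The subspace $\mathcal S$ and the bases $\mU_l$ below are those of \citet{yaras2024}, who also use the orthogonal invariance of GD when deducing compression from their theorem. Orthogonal changes of variables between layers go back at least to \citet{saxe2014}, who decouple the dynamics for initializations aligned with the target. For identity initialization and symmetric targets, \citet{bartlett2018} keep all iterates simultaneously diagonal by closure under linear combinations and products, and \citet{braun2026} use a commutative matrix algebra similarly in their study of spectral GD for phase retrieval. Our contribution is to make the change of basis first and then apply closure to a noncommutative family of block matrices, which requires neither alignment nor symmetry.

\section{Deep Matrix Factorization}\label{sec:theory}

\subsection{Basic Setup}\label{subsec:setup}

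Let $\mPhi\in\R^{d\times d}$ be a target and $\bm\Theta=(\mW_l)_{l=1}^L$ a tuple of $d\times d$ weights. For any such tuple, write $\mW_{j:i}=\mW_j\cdots\mW_i$ and $\mW_{j:i}^\top=(\mW_{j:i})^\top$, where an empty product is the identity. The loss is
\[
\ell(\bm\Theta)=\tfrac12\|\mW_{L:1}-\mPhi\|_F^2 .
\]
For scales $\epsilon_l>0$, the initialization is such that
\begin{equation}\label{eq:init}
\mW_l(0)/\epsilon_l \ \text{ is orthogonal},\qquad l\in[L]:=\{1,\dots,L\}.
\end{equation}
The gradient of $\mW\mapsto\frac12\|\bm A\mW\bm B-\mPhi\|_F^2$ is $\bm A^\top(\bm A\mW\bm B-\mPhi)\bm B^\top$. Hence GD with learning rate $\eta>0$ and weight decay $\lambda\ge0$ reads
\begin{equation}\label{eq:gd}
\mW_l(t+1)=(1-\eta\lambda)\mW_l(t)-\eta\,\mW_{L:l+1}^\top(t)\big(\mW_{L:1}(t)-\mPhi\big)\mW_{l-1:1}^\top(t).
\end{equation}
We write $\diag(\bm A,\bm B)$ for the block diagonal matrix with blocks $\bm A$ and $\bm B$.

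\subsection{Main Theorem}\label{subsec:main}

\begin{theorem}[{\citealp[Theorem~2.1]{yaras2024}}]\label{thm:main}
Assume $\operatorname{rank}\mPhi\le r$ and $m:=d-2r>0$, and let the weights follow \eqref{eq:init} and \eqref{eq:gd}. There are $d\times d$ orthogonal matrices $(\mU_l)_{l=1}^L$ and $(\mV_l)_{l=1}^L$, which depend only on $\bm\Theta(0)$ and $\mPhi$ and satisfy $\mV_{l+1}=\mU_l$ for $l\in[L-1]$, such that for all $l\in[L]$ and $t\ge0$,
\begin{equation}\label{eq:structure}
\mW_l(t)=\mU_l\begin{bmatrix}\widetilde{\mW}_l(t)&\bm0\\ \bm0&\rho_l(t)\mI_m\end{bmatrix}\mV_l^\top .
\end{equation}
Here $\widetilde{\mW}_l(t)\in\R^{2r\times2r}$, the initial values are $\widetilde{\mW}_l(0)=\epsilon_l\mI_{2r}$ and $\rho_l(0)=\epsilon_l$, and
\begin{equation}\label{eq:rho}
\rho_l(t+1)=\rho_l(t)\Big(1-\eta\lambda-\eta\prod_{k\ne l}\rho_k^2(t)\Big).
\end{equation}
\end{theorem}

\begin{proof}
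\emph{Step 1: Choose the bases.} Both $\mPhi$ and $\mPhi^\top\mW_{L:1}(0)$ have rank at most $r$, so their common nullspace $\mathcal S$ has dimension at least $m$. Take an orthogonal matrix $\mU_0$ whose last $m$ columns lie in $\mathcal S$, and define the orthogonal matrices $\mU_l:=\mW_l(0)\mU_{l-1}/\epsilon_l$ and $\mV_l:=\mU_{l-1}$ for $l\in[L]$. Put
\[
\mX_l(t):=\mU_l^\top\mW_l(t)\mU_{l-1},\qquad \mPsi:=\mU_L^\top\mPhi\mU_0 .
\]
Then $\mX_l(0)=\epsilon_l\mI_d$. By the choice of $\mU_0$, the last $m$ columns vanish in both $\mPhi\mU_0$ and $\mPhi^\top\mU_L=\mPhi^\top\mW_{L:1}(0)\mU_0/(\epsilon_1\cdots\epsilon_L)$, hence in both $\mPsi$ and $\mPsi^\top$. Thus $\mPsi=\diag(\widetilde{\mPhi},\bm0)$ with $\widetilde{\mPhi}\in\R^{2r\times2r}$.

\smallskip
\emph{Step 2: Run GD in these bases.} Products telescope as $\mX_{j:i}=\mU_j^\top\mW_{j:i}\mU_{i-1}$, so multiplying \eqref{eq:gd} by $\mU_l^\top$ on the left and $\mU_{l-1}$ on the right gives
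\begin{equation}\label{eq:rotated}
\mX_l(t+1)=(1-\eta\lambda)\mX_l(t)-\eta\,\mX_{L:l+1}^\top(t)\big(\mX_{L:1}(t)-\mPsi\big)\mX_{l-1:1}^\top(t).
\end{equation}
The matrices $\diag(\bm A,a\mI_m)$, with $\bm A\in\R^{2r\times2r}$ and $a\in\R$, include $\mPsi$ and every $\mX_l(0)$. They are closed under linear combinations, products, and transposes, all computed blockwise. By induction on $t$, every $\mX_l(t)$ therefore has the form $\diag(\widetilde{\mW}_l(t),\rho_l(t)\mI_m)$, which is \eqref{eq:structure} with the stated initial values. Since the lower block of $\mPsi$ is zero, the lower block of \eqref{eq:rotated} reads
\[
\rho_l(t+1)=(1-\eta\lambda)\rho_l(t)-\eta\Big(\prod_{k>l}\rho_k(t)\Big)\Big(\prod_{k=1}^L\rho_k(t)\Big)\Big(\prod_{k<l}\rho_k(t)\Big),
\]
which is \eqref{eq:rho}.
\end{proof}

Two remarks put the argument in context.
\begin{itemize}
\item \textbf{Origin of the dimension $2r$.} If $\mW_l(0)=\epsilon_l\mI_d$ for all $l$, then $\mathcal S^\perp$ is the sum of the row space and the column space of $\mPhi$, each of dimension at most $r$. Any other initialization satisfying \eqref{eq:init} reduces to this one with a rotated target.
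\item \textbf{Comparison to the original proof.} Lemma~E.1 of \citet{yaras2024} maintains four families of identities. Two say that certain vectors are singular pairs of $\mW_l(t)$, and two say that their images under partial products of the weights are annihilated by $\mPhi$ or $\mPhi^\top$. All four are established at $t=0$ by induction over layers, and each is then propagated by induction over iterations. Afterwards, the bases are completed and the off-diagonal blocks are checked. In the proof above, the target is examined once, at initialization, and the induction has a single invariant, which is preserved without calculation.
\end{itemize}

\subsection{Compression of the Factorization}\label{subsec:compression}

The upper block of \eqref{eq:rotated} describes the remaining dynamics. Let $\mU_{L,1}$ and $\mV_{1,1}$ consist of the first $2r$ columns of the matrices $\mU_L$ and $\mV_1$ constructed above. For a tuple $\widetilde{\bm\Theta}=(\widetilde{\mW}_l)_{l=1}^L$ of $2r\times2r$ matrices, \citet{yaras2024} consider the compressed factorization and loss
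\[
f_C(\widetilde{\bm\Theta})=\mU_{L,1}\widetilde{\mW}_{L:1}\mV_{1,1}^\top,\qquad
\ell_C(\widetilde{\bm\Theta})=\tfrac12\|f_C(\widetilde{\bm\Theta})-\mPhi\|_F^2 .
\]

\begin{proposition}\label{prop:compression}
The blocks $\widetilde{\mW}_l(t)$ are the iterates of GD on $\ell_C$, started from $\epsilon_l\mI_{2r}$ with the same $\eta$ and $\lambda$. For all $t\ge0$,
\begin{equation}\label{eq:error}
\big\|\mW_{L:1}(t)-f_C(\widetilde{\bm\Theta}(t))\big\|_F^2=m\prod_{l=1}^L\rho_l^2(t).
\end{equation}
If $\eta\big(\lambda+\prod_{k\ne l}\epsilon_k^2\big)\le2$ for every $l\in[L]$, this error is at most $m\prod_{l=1}^L\epsilon_l^2$.
\end{proposition}

The proof is in Appendix~\ref{app:compression}. The final bound is Proposition~2.2 of \citet{yaras2024}, where no condition on $\eta$ is stated. Our condition is mild for the small initializations they consider, and some condition is needed: if $\lambda=0$, $\epsilon_l=\epsilon$ for all $l$, and $\eta=3/\epsilon^{2L-2}$, then $\rho_l(1)=-2\epsilon$ and the bound fails. Theorem~\ref{thm:main} itself holds for every $\eta$.

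\section{Application I: Narrow Output Layer}\label{sec:narrow}

A target may have low rank simply because the network has few outputs. After padding with zeros, this case fits the same proof, with a last layer whose scalar block is zero.

\begin{proposition}\label{prop:narrow}
Let $L\ge2$ and $m:=d-2r>0$. Let $\mPhi,\mW_L(0)\in\R^{r\times d}$ be arbitrary, let the first $L-1$ weights be $d\times d$ and satisfy \eqref{eq:init}, and run \eqref{eq:gd}. Then \eqref{eq:structure} holds for all $l\in[L-1]$ and $t\ge0$, with fixed orthogonal matrices satisfying $\mV_{l+1}=\mU_l$ for $l\in[L-2]$, and with $\widetilde{\mW}_l(0)=\epsilon_l\mI_{2r}$ and $\rho_l(t)=\epsilon_l(1-\eta\lambda)^t$.
\end{proposition}

Taking $\mPhi$ to be the cross-correlation of the labels with whitened inputs recovers Case~2 of Theorem~1 in \citet{yaras2023}. See Appendix~\ref{app:narrow} for the proof.

\section{Application II: Momentum \& Orthogonalized Updates}\label{sec:momentum}

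To obtain \eqref{eq:structure}, we used only that the update commutes with orthogonal changes of basis and preserves the block form. Other optimizers share these properties. Fix $\beta\in\R$ and any function $g:[0,\infty)\to\R$. Let $h(\mM):=\mM g(\mM^\top\mM)$, where $g$ acts on eigenvalues. Starting from $\mM_l(0)=\bm0$, consider
\begin{equation}\label{eq:momentum}
\begin{aligned}
\mM_l(t+1)&=\beta\mM_l(t)+\nabla_{\mW_l}\ell(\bm\Theta(t)),\\
\mW_l(t+1)&=(1-\eta\lambda)\mW_l(t)-\eta\,h(\mM_l(t+1)).
\end{aligned}
\end{equation}
The choice $g=1$ gives GD with momentum. The choice $g(s)=s^{-1/2}$ for $s>0$, with $g(0)=0$, gives an idealized form of Muon \citep{jordan2024} with exact orthogonalization.

\begin{proposition}\label{prop:momentum}
Theorem~\ref{thm:main} holds for the updates \eqref{eq:momentum}, with the same $\mU_l$ and $\mV_l$, once \eqref{eq:rho} is replaced by $\mu_l(0)=0$ and
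\begin{align*}
\mu_l(t+1)&=\beta\mu_l(t)+\rho_l(t)\prod_{k\ne l}\rho_k^2(t),\\
\rho_l(t+1)&=(1-\eta\lambda)\rho_l(t)-\eta\,\mu_l(t+1)\,g\big(\mu_l^2(t+1)\big).
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:momentum}. \citet{xu2026} observe related subspace invariance empirically for momentum and Muon in nonlinear networks. Note that under exact orthogonalization the last term is $\eta\operatorname{sign}\mu_l(t+1)$, so $\rho_l(t)$ need not remain of order $\epsilon_l$.

\section{Conclusion \& Future Directions}\label{sec:conclusion}

The invariant subspaces of deep matrix factorization come from a block structure that the target and the weights share at initialization, and that each gradient step preserves. The proof also shows where further extensions would need a new idea.

\paragraph{Entrywise operations.} Observation masks, nonlinear activations, and Adam do not in general commute with orthogonal changes of basis, so Step~2 does not apply to them. An approximate theorem would have to control the off-diagonal blocks they create.

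\paragraph{General initialization.} A weight with distinct singular values cannot be turned into a multiple of the identity as in Step~1. Our argument does not address how closely \eqref{eq:structure} holds for small Gaussian initialization.

\appendix

\section{Proofs}\label{app:proofs}

We keep the notation from the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:compression}}\label{app:compression}

\begin{proof}
Step~1 gives $\mPhi=\mU_{L,1}\widetilde{\mPhi}\mV_{1,1}^\top$, so $\ell_C(\widetilde{\bm\Theta})=\frac12\|\widetilde{\mW}_{L:1}-\widetilde{\mPhi}\|_F^2$. The GD update for this loss is the upper block of \eqref{eq:rotated}, which proves the first claim. Next, \eqref{eq:structure} gives
\[
\mW_{L:1}(t)-f_C(\widetilde{\bm\Theta}(t))=\mU_L\diag\big(\bm0,\ \rho_1(t)\cdots\rho_L(t)\,\mI_m\big)\mV_1^\top ,
\]
and taking norms yields \eqref{eq:error}. Finally, assume the condition on $\eta$. If $|\rho_k(t)|\le\epsilon_k$ for all $k$, then the factor in parentheses in \eqref{eq:rho} lies in $[-1,1]$. By induction, $|\rho_l(t)|\le\epsilon_l$ for all $l$ and $t$, which gives the bound.
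\end{proof}

\subsection{Proof of Proposition~\ref{prop:narrow}}\label{app:narrow}

\begin{proof}
Append $d-r$ zero rows to $\mPhi$ and to every $\mW_L(t)$. This is left multiplication by a matrix $\bm J\in\R^{d\times r}$ with $\bm J^\top\bm J=\mI_r$, so the padded matrices still satisfy \eqref{eq:gd}. We keep the same names for them.

Let $\mathcal S$ now be the common nullspace of $\mPhi$ and $\mW_{L:1}(0)$, which has dimension at least $m$. Define $\mU_0,\dots,\mU_{L-1}$ as in Step~1 and set $\mU_L:=\mI_d$. Then $\mX_l(0)=\epsilon_l\mI_d$ for $l<L$. In both
\[
\mPsi=\mPhi\mU_0\qquad\text{and}\qquad \mX_L(0)=\mW_{L:1}(0)\mU_0/(\epsilon_1\cdots\epsilon_{L-1}),
\]
the last $m$ columns vanish by the choice of $\mU_0$, and the last $m$ rows vanish by the padding. Step~2 therefore applies with $\rho_L(0)=0$. By \eqref{eq:rho}, we have $\rho_L(t)=0$ for all $t$, and hence $\rho_l(t+1)=(1-\eta\lambda)\rho_l(t)$ for $l<L$.
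\end{proof}

\subsection{Proof of Proposition~\ref{prop:momentum}}\label{app:momentum}

\begin{proof}
For orthogonal $\mU$ and $\mV$, the definition of $h$ gives
\[
h(\mU^\top\mM\mV)=\mU^\top h(\mM)\mV,\qquad
h\big(\diag(\bm A,a\mI_m)\big)=\diag\big(h(\bm A),\,a\,g(a^2)\mI_m\big).
\]
Step~1 is unchanged. By the first identity and the telescoping in Step~2, the matrices $\mX_l(t)$ and $\mU_l^\top\mM_l(t)\mU_{l-1}$ satisfy \eqref{eq:momentum} with target $\mPsi$. By the second identity and induction on $t$, all of them have the form $\diag(\bm A,a\mI_m)$. Call their lower blocks $\rho_l(t)\mI_m$ and $\mu_l(t)\mI_m$, respectively. The lower blocks of the two updates are then the stated recursions.
\end{proof}

\end{document}
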